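# Consistency of High-Degree Wiener-Space Cubature: Sharp Thresholds for the ARCANE Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A cubature formula of degree $m$ on Wiener space is a weighted finite set of paths whose iterated integrals on $[0,1]$ have the Brownian means up to degree $m$. Replacing Brownian motion by these paths turns a stochastic differential equation (SDE) into finitely many ordinary ones. Existing convergence theorems refine a time grid. Koepernik, Coxon and Foster (2026), whose ARCANE algorithm builds formulas from $N$-step random walk paths, conjectured that letting the degree grow is enough for convergence in law on path space. We determine exactly when degree alone suffices. With scalar noise, every sequence of random walk formulas converges for every smooth SDE if and only if $\log N=o(m^{2/3})$. With two or more noises, the condition is $N\le m^{O(1)}$. Sufficiency holds for arbitrary cubature formulas under the corresponding bound on their Lipschitz constants. It is proved by carrying the cubature identities from the terminal time to interior times, and then to path functionals. Beyond the thresholds we construct exact formulas that fail. In the multidimensional example, the approximate solution of a fixed SDE with bounded smooth coefficients tends to infinity in probability.

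**Keywords:** Wiener-space cubature, stochastic differential equations, recombination, weak convergence, rough path theory

## 1. Introduction

Cubature on Wiener space (Lyons and Victoir, 2004) approximates the law of an SDE by solving ordinary differential equations (ODEs) along finitely many weighted paths. The paths and weights do not depend on the equation, so they can be computed once and reused.

Existing work improves accuracy in two ways. The first fixes the degree and concatenates rescaled formulas over a fine grid. Convergence on path space then follows from a Donsker theorem for rough paths (Breuillard, Friz and Huesmann, 2009; Bayer and Friz, 2013). The size of the resulting tree can be reduced by recombination (Litterer and Lyons, 2012).

The second way keeps one time interval and raises the degree. It became practical with the ARCANE algorithm of Koepernik, Coxon and Foster (2026), which reaches degree 19. Its authors prove convergence when the formulas also match moments on sufficiently fine dyadic subintervals. In their Section 3.4 they conjecture that this extra requirement is unnecessary. They report that they can identify subsequential limits but cannot prove tightness. The method of moments of Chevyrev and Lyons (2016) does not supply tightness on path space either, because it concerns the terminal signature.

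In this work we settle the question, in two parts.

1. *Degree suffices for paths of moderate speed.* No independence of increments and no matching on subintervals is needed.
2. *The admissible speeds are sharp.* Beyond them there are exact formulas, supported on random walk paths, that do not converge.

*Contribution – From Terminal Identities to Path Laws*: A related question is studied by Snow and Krishnamurthy (2025). To train neural SDEs with concatenated formulas of fixed degree, they transport cubature information to interior times. They then pass to nonlinear path functionals by a Stone–Weierstrass argument and Wasserstein duality. We study path functionals for a single formula of growing degree.

We use none of their estimates. Their passage from one-time to joint laws takes a product of marginal couplings, which need not couple the joint laws. We instead match multi-time moments exactly, after averaging the times against polynomials. Concentrating these polynomials near the diagonal gives the missing tightness.

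### 1.1 SDE Model

Let $B$ be a $d$-dimensional Brownian motion, and consider the Stratonovich equation
$$
dY_t=V_0(Y_t)\,dt+\sum_{i=1}^d V_i(Y_t)\circ dB^i_t,\qquad Y_0=y_0,\quad t\in[0,1], \tag{1}
$$
on a Euclidean space. For a Lipschitz path $\omega:[0,1]\to\mathbb R^d$ with $\omega(0)=0$, let $y(\omega)$ solve the ODE obtained by putting $\omega$ in place of $B$. We write $C_b^r$ for the functions that are bounded together with their continuous derivatives up to order $r$. Path spaces carry the supremum norm.

### 1.2 Convergence Framework

#### 1.2.1 The ARCANE Conjecture

A sequence $(Q_n)$ of probability measures on Lipschitz paths is **consistent** if, for every equation (1) with $C_b^\infty$ vector fields, the law of $y(\omega)$ under $Q_n$ converges weakly on path space to the law of $Y$.

An **$N$-step walk** is a path that is linear on each interval $[(j-1)/N,j/N]$, with increment $\varepsilon_j/\sqrt N$ for some $\varepsilon_j\in\{\pm1\}^d$. Let $\mathcal C(m,N)$ be the set of degree-$m$ cubature formulas supported on $N$-step walks.

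ARCANE starts from the walks given by the rows of a binary orthogonal array of strength $m$. It recombines them to a small set with the same expected signature, and then changes the weights to obtain an element of $\mathcal C(m,N)$. An optional last step enforces matching on dyadic intervals down to a chosen depth.

Theorem 1 of Koepernik, Coxon and Foster (2026) gives convergence when $m\to\infty$ and the depth is at least $(3/4+\epsilon)\log_2N-O(1)$. The conjecture asserts that $m\to\infty$ suffices at any depth, including zero.

#### 1.2.2 Main Results: When Degree Alone Suffices

**Meta-Theorem 1 (Consistency Thresholds).** *As $m\to\infty$, every choice of formulas from $\mathcal C(m,N)$ is consistent exactly when*
$$
\log N=o(m^{2/3})\quad(d=1),\qquad\qquad \log N=O(\log m)\quad(d\ge2).
$$

**Meta-Corollary 1 (The Conjecture).** *The ARCANE conjecture holds in these ranges. Outside them it fails for suitable choices of the array, the recombination and the final weights.*

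**Remarks.**

1. *Nonempty ranges.* We also show that $\mathcal C(m,N)\neq\emptyset$ once $N\ge C_dm^8$. We have not tried to optimize this exponent.
2. *Scope of the counterexamples.* They are permitted outcomes of the three steps of the algorithm. We do not claim that a particular software implementation returns them.

*Organization*: Section 2 gives the sufficient conditions (Theorem 4). Section 3 develops a reweighting method and shows that the conditions are necessary (Theorem 7 and Corollary 8). Section 4 describes the two counterexamples. The proofs are collected in the appendix.

## 2. Path-Space Convergence of High-Degree Cubature

This section recalls the cubature identities and extends them to interior times. Its main result is Theorem 4.

### 2.1 Cubature Formulation

Put $\omega^0(t)=t$. For a word $w=i_1\cdots i_k$ in the letters $0,\dots,d$, let $|w|=k$ and $\deg w=k+\#\{j:i_j=0\}$, and set
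$$
S^w_{s,t}(\omega)=\int_{s<u_1<\dots<u_k<t}d\omega^{i_1}(u_1)\cdots d\omega^{i_k}(u_k).
$$
For $B$ these are Stratonovich integrals. The signature $S_{s,t}=\sum_wS^w_{s,t}\,e_{i_1}\cdots e_{i_k}$ is a formal series in noncommuting variables $e_0,\dots,e_d$. We abbreviate $S=S_{0,1}$. Fawcett's formula (see Lyons and Victoir, 2004) states that
$$
\mathbb E\,S(B)=e^G,\qquad G=e_0+\tfrac12\sum_{i=1}^de_i^2 .
$$

**Definition 1 (Cubature Formula).** A cubature formula of degree $m$ is a finitely supported probability measure $Q$ on Lipschitz paths starting at $0$, such that $\mathbb E_QS^w=\mathbb E\,S^w(B)$ whenever $\deg w\le m$.

### 2.2 Extension to Interior Times and Path Functionals

Time is one of the coordinates of the signature. Definition 1 therefore contains information about interior times.

**Lemma 2 (Interior-Time Exactness).** *Let $\Phi(t_1,\dots,t_k)$ be a polynomial in the variables $S^w_{t_i,t_j}$, $0\le i<j\le k$, where $t_0=0$. Suppose it has degree at most $a$ when each variable is given the weight $\deg w$. If $Q$ has degree $m\ge a+2k$, then*
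$$
\int_{0<t_1<\dots<t_k<1}\Phi\,dt
$$
*has the same mean under $Q$ as under Wiener measure.*

Polynomial weights can isolate time differences as small as $m^{-2}$.

**Lemma 3 (Localized Moments).** *Let $Q$ have degree $m$. Let $\deg w=a\ge1$, let $q\ge1$ be an integer, and let $0<h\le1$. If $2qa\,h^{-1/2}+4\le m$, then*
$$
\mathbb E_Q\iint_{0<t-s\le h}|S^w_{s,t}|^{2q}\,ds\,dt\le(12h)^{qa}\,\mathbb E|S^w_{0,1}(B)|^{2q}. \tag{2}
$$

#### 2.2.1 Assumptions

Let $Q_n$ be cubature formulas of degrees $m_n\to\infty$. Let $L_n\ge1$ bound the Lipschitz constants of the paths of $Q_n$. We consider two conditions.

**A1** $\quad\log L_n=o(m_n^{2/3})$.

**A2** $\quad L_n=O(m_n^\kappa)$ for some $\kappa\ge1$.

*Discussion of Assumptions*: Both conditions can be checked by inspecting the paths. Neither restricts the weights, the number of paths or the method of construction. For $N$-step walks one has $L=\sqrt{dN}$. We impose no ellipticity or bracket condition on (1).

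#### 2.2.2 Convergence Guarantee

**Theorem 4 (Convergence as the Degree Grows).**

*(a) Under A1, $Q_n$ converges weakly to Wiener measure on $C([0,1],\mathbb R^d)$. If $d=1$, then $(Q_n)$ is consistent.*

*(b) Under A2, $(Q_n)$ is consistent for every $d$. More precisely, suppose the vector fields are in $C_b^r$ for an integer $r>2\kappa$. Then*
$$
\sup_{\mathcal L}\big|\mathbb E_{Q_n}\mathcal L(y(\omega))-\mathbb E\,\mathcal L(Y)\big|\longrightarrow0,
$$
*where $\mathcal L$ ranges over all 1-Lipschitz functionals on path space.*

*Proof.* Appendix 6.2.2.

*Remark. Level of the rough path.* The proof of (b) controls Hölder exponents below $1/(2\kappa)$. It compensates for this low regularity by using more than two levels of the signature, which the growing degree makes available.

## 3. Exact Reweighting and Sharpness of the Thresholds

To show necessity, we place most of the mass on badly behaved walks and use the remaining mass to restore exactness. This requires a quantitative reweighting result.

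### 3.1 Reweighting Procedure

Let $U$ be the uniform measure on $N$-step walks. A *functional of degree $m$* is a linear functional $\ell$ on formal series that depends only on the coefficients of degree at most $m$. We write $F=\ell(S)$ for the associated function on walks, and $D$ for the dimension of the space of all such $F$.

The elements $G,e_1,\dots,e_d$ are free generators, of degrees $2,1,\dots,1$. Expand a series as $x=\sum_vx_v\,v$ over monomials $v$ in these generators, and set
$$
\|x\|_\Lambda=\sum_v|x_v|\,\Lambda^{\deg v},\qquad\Lambda=2m^2 .
$$
This norm is submultiplicative, and $\|e_0\|_\Lambda=(1+d/2)\Lambda^2$.

**Proposition 5 (Stability in $L^1$).** *There is a constant $C_d$ such that the following holds for all $m\ge1$ and $N\ge C_dm^8$. Prescribe the first $j$ steps of the walk, where $0\le j\le N$. Let $x$ be their signature, and let $\nu$ be $U$ conditioned on these steps. Then every functional of degree $m$ satisfies*
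$$
|\mathbb E_\nu F-\ell(e^G)|\le C_d\Big(\frac{m^8}N+\|xe^{-jG/N}-1\|_\Lambda\Big)\,\mathbb E_U|F|. \tag{3}
$$

*Proof.* Appendix 6.2.3.

The $L^1$ norm on the right matters, because its dual is the supremum norm, which controls positivity of weights.

**Lemma 6 (Completion to an Exact Formula).** *Let $\nu$ be a probability measure on $N$-step walks, and let $0<\zeta\le1$. Suppose that every functional of degree $m$ satisfies*
$$
\max\big\{|\mathbb E_\nu F-\ell(e^G)|,\ |\mathbb E_UF-\ell(e^G)|\big\}\le\zeta\,\mathbb E_U|F|. \tag{4}
$$
*Then for every set $\mathcal B$ of walks there is $Q\in\mathcal C(m,N)$, with at most $D$ paths, such that*
$$
Q(\mathcal B)\ge(1-\zeta)\,\nu(\mathcal B).
$$
*Moreover, $Q$ can be obtained by recombining an orthogonal array of strength $m$ to at most $2D$ rows and then changing the weights.*

*Proof.* Appendix 6.2.4.

ARCANE allows recombination to stop at three or four times the minimal size. The last assertion therefore makes $Q$ a permitted outcome of the algorithm. Taking $j=0$ and $\nu=U$ shows that $\mathcal C(m,N)\ne\emptyset$ for $N\ge C_dm^8$.

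Several ingredients here have precedents. Hayakawa and Tanaka (2022) construct Wiener cubature by reweighting sampled paths. Mhaskar, Narcowich and Ward (2001) derive positive quadrature from norm inequalities by duality. Hypercontractivity, which enters the proof of Proposition 5, was applied to cubature by Hayakawa, Lyons and Oberhauser (2023).

### 3.2 Failure Beyond the Thresholds

**Theorem 7 (Exact Formulas That Do Not Converge).** *Let $m_n\to\infty$.*

*(a) Let $d=1$ and $\log N_n\ge c\,m_n^{2/3}$ for some $c>0$. There are $h>0$, times $\eta_n\to0$ and, for large $n$, formulas $Q_n\in\mathcal C(m_n,N_n)$ such that*
$$
Q_n\big(\omega(\eta_n)\ge h\big)\to1 .
$$
*In particular, convergence fails for $dY=dB$.*

*(b) Let $d\ge2$ and $\log N_n/\log m_n\to\infty$. There is an equation (1) on $\mathbb R^3$ with $C_b^\infty$ vector fields and, along a subsequence, there are formulas $Q_n\in\mathcal C(m_n,N_n)$ under which the terminal value $|y_1(\omega)|$ tends to infinity in probability.*

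*In both cases the formulas are of the kind described in Lemma 6.*

*Proof.* Appendix 6.2.5.

**Corollary 8 (Sharp Thresholds).** *Let $m_n\to\infty$ and suppose that each $\mathcal C(m_n,N_n)$ is nonempty. Every sequence $Q_n\in\mathcal C(m_n,N_n)$ is consistent if and only if*
$$
\log N_n=o(m_n^{2/3})\ \text{ when }d=1,\qquad\log N_n=O(\log m_n)\ \text{ when }d\ge2 .
$$

Sufficiency is Theorem 4 with $L_n=\sqrt{dN_n}$. If the condition fails, then Theorem 7 applies along a subsequence.

#### 3.2.1 Threshold Discussion

*The exponent $2/3$.* An increment of size $h$ in time $\tau$ has probability of order $\exp(-ch^2/\tau)$. Extrapolating a polynomial of degree $m$ from durations above $\tau$ down to duration zero costs a factor $\exp(Cm\sqrt\tau)$. The two exponents balance at $(hm)^{2/3}$.

*Dyadic depth.* The dyadic step at depth $k$ produces walks with $2^kN$ steps. If $k\le\log_2N$, this number is at most $N^2$, so the conditions of Corollary 8 are preserved. Larger depths are covered by Theorem 1 of Koepernik, Coxon and Foster (2026). Within our ranges the conjecture thus holds at every depth.

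## 4. Two Explicit Examples

Each counterexample prescribes a short initial portion of the walk. We describe these portions here, omitting the index $n$.

### 4.1 A Spike for Scalar Noise

Choose $h>0$ with $20h^{2/3}=c/4$, and put $J=\lfloor h\sqrt N\rfloor$. The walk begins with $2J$ upward steps followed by $2J$ downward steps. For large $N$ it exceeds height $h$ at time $2J/N$, which tends to zero.

### 4.2 A Hidden Loop for Two Noises

Set
$$
k=\Big\lfloor\min\Big\{\log_2m,\ \frac{\log N}{8\log m}\Big\}\Big\rfloor,\quad J=\lfloor N^{1/2-1/k}\rfloor,\quad h=\frac J{\sqrt N},\quad R=\Big\lceil\frac{N^{1/4}}h\Big\rceil. \tag{5}
$$
Under the hypothesis of Theorem 7(b), $k\to\infty$. For large $n$ we have $\frac12N^{-1/k}\le h\le N^{-1/k}\le m^{-8}$.

Let $\mathsf a$ denote $J$ steps in the direction $(1,1,1,\dots,1)$, and let $\mathsf b$ denote $J$ steps in the direction $(1,-1,1,\dots,1)$. An inverse retraces the spatial path backwards while time continues to advance. Define
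$$
\mathsf w_0=\mathsf b,\qquad\mathsf w_{j+1}=\mathsf a\,\mathsf w_j\,\mathsf a^{-1}\mathsf w_j^{-1}.
$$
The walk begins with $R$ copies of $\mathsf w_k$.

Since $kh\to0$, we may pass to a subsequence on which $k_n\ge2$ and $k_{n+1}h_{n+1}<h_n/2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(1/2,3/2)$, with $\chi(1)=1$. The equation starts at the origin and reads
$$
dy^1=\tfrac12(d\omega^1+d\omega^2),\qquad dy^2=\tfrac12(d\omega^1-d\omega^2),\qquad dy^3=\varphi(y^1)\,dy^2, \tag{6}
$$
where
$$
\varphi(u)=\sum_nN_n^{-1/4}\chi(u/h_n).
$$

The use of small fast loops to create spurious motion goes back to McShane (1972) and Sussmann (1991); see also Friz and Oberhauser (2009). In those examples the motion is visible at a fixed level of the signature. Here it is invisible in the limit at every level, and it is detected by a coefficient that is flat at the origin.

## 5. Conclusions

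Raising the degree of a cubature formula on a fixed interval gives convergence on path space, provided the paths are not too fast. For random walk formulas the exact conditions are $\log N=o(m^{2/3})$ with scalar noise and $N\le m^{O(1)}$ otherwise. Within these ranges ARCANE needs no dyadic step to be consistent. Outside them, the cubature identities do not guarantee convergence. We have not determined the optimal rate in Theorem 4, or the threshold for analytic vector fields when $d\ge2$.

## 6. Appendix

### 6.1 Standard Results

*Polynomials.* Let $p$ have degree at most $m$, and let $I$ be a compact interval. The first two inequalities are due to Markov and Chebyshev (see Borwein and Erdélyi, 1995).

**(P1)** $\max_I|p'|\le2m^2|I|^{-1}\max_I|p|$.

**(P2)** If $|x|\le1+u$ with $u\ge0$, then $|p(x)|\le T_m(1+u)\max_{[-1,1]}|p|\le e^{m\sqrt{2u}}\max_{[-1,1]}|p|$.

**(P3)** If $|I|\ge8m^2$, then $\max_I|p|$ is at most $32m^2$ times the average of $|p|$ over $I\cap\mathbb Z$.

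To see (P3), note that (P1) gives $|p|\ge\frac12\max_I|p|$ on a subinterval of length $|I|/(4m^2)$. This subinterval contains at least $|I|/(8m^2)$ of the at most $2|I|$ integers in $I$.

*Random signs.* Let $F$ be a polynomial of degree at most $m$ in independent uniform signs, and let $F^{=k}$ be its Fourier–Walsh component of degree $k$. Then
$$
\sum_k(p-1)^k\|F^{=k}\|_2^2\le\|F\|_p^2\quad(1\le p\le2),\qquad\|F\|_2\le e^m\|F\|_1
$$
(O'Donnell, 2014, Chapter 9). Take $p=1+1/m$ and $\theta=2/(m+1)$. Hölder's inequality gives $\|F\|_p\le\|F\|_1^{1-\theta}\|F\|_2^\theta\le e^2\|F\|_1$. Hence
$$
\|F^{=k}\|_2\le e^2m^{k/2}\|F\|_1. \tag{7}
$$

*Rough paths.* Fix $p>2$. Let $X_t=(S^w_{0,t})_{|w|\le\lfloor p\rfloor}$, viewed as a path in the free nilpotent group. Let $\rho(s,t)$ be the Carnot–Carathéodory distance from $X_s$ to $X_t$, and put $H_\alpha=\sup_{s<t}\rho(s,t)/(t-s)^\alpha$. The following facts are in Friz and Victoir (2010, Chapters 7, 8, 10, 13, 17 and Appendix A).

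**(R1)** The distance $\rho(s,t)$ is at most the length of $u\mapsto(u,\omega(u))$ on $[s,t]$. It is also at most $C\max_{1\le|w|\le\lfloor p\rfloor}|S^w_{s,t}|^{1/|w|}$.

**(R2)** If $2/P<\gamma<1$, then $H_{\gamma-2/P}^P\le C\iint_{s<t}\rho(s,t)^P(t-s)^{-\gamma P}\,ds\,dt$.

**(R3)** Let $1/p<\alpha<1/2$, and let the vector fields be $C_b^r$ with $r>p$. The ODE solution map extends to group-valued paths with $H_\alpha<\infty$. On each set $\{H_\alpha\le K\}$, which is compact in the uniform topology, the extension is continuous. It satisfies $\|y\|_\infty\le C(1+H_\alpha^p)$, and it sends the Stratonovich lift of $B$ to $Y$.

**(R4)** Iterated integrals of the dyadic piecewise linear interpolations of $B$ converge in $L^2$ to the Stratonovich iterated integrals.

Finally, let $d=1$ and let the vector fields be $C_b^\infty$. Then $\omega\mapsto y(\omega)$ extends continuously to all continuous paths, and the extension sends $B$ to $Y$ (Doss, 1977; Sussmann, 1978).

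### 6.2 Proofs

#### 6.2.1 Lemmas 2 and 3

*Proof of Lemma 2.* Chen's identity gives $S_{s,t}=S_{0,s}^{-1}S_{0,t}$. Each coordinate of $S_{0,s}^{-1}$ is, up to sign, the coordinate of $S_{0,s}$ at the reversed word. Together with the shuffle identity, this writes $\Phi$ as a linear combination of products
$$
\prod_{i=1}^kS^{w_i}_{0,t_i},\qquad\sum_i\deg w_i\le a .
$$
Integrate in $t_1$ using $\int_0^{t_2}S^{w_1}_{0,t_1}dt_1=S^{w_10}_{0,t_2}$. Expand the product with $S^{w_2}_{0,t_2}$ by the shuffle identity, and continue with $t_2,\dots,t_k$. Each integration raises the degree by two.

The result is a linear combination of coordinates $S^w_{0,1}$ with $\deg w\le a+2k$. The same identities hold for Stratonovich integrals, so the coefficients are the same for $B$. Definition 1 finishes the proof. ∎

*Proof of Lemma 3.* Put $j=\lfloor h^{-1/2}\rfloor$, so that $h\le j^{-2}\le4h$. The Fejér kernel
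$$
K(\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2
$$
is a polynomial $K(u)$ of degree $j-1$. On $[0,1]$ it satisfies $K\ge0$ and $uK(u)\le j^{-2}\le4h$.

If $u\le h$, then $\theta\le\pi/(2j)$. In that case $\sin j\theta\ge(2/\pi)j\sin\theta$, so $K(u)\ge1/3$.

Since $t-s=S^0_{s,t}$, the expression $|S^w_{s,t}|^{2q}K(t-s)^{qa}$ is a polynomial of weighted degree at most $2qaj\le m-4$. By Lemma 2 and Brownian scaling, the left side of (2) is at most
$$
3^{qa}\,\mathbb E|S^w_{0,1}(B)|^{2q}\iint_{s<t}\big((t-s)K(t-s)\big)^{qa}\,ds\,dt .
$$
The integral is at most $(4h)^{qa}$. ∎

#### 6.2.2 Theorem 4

We first identify subsequential limits and then prove tightness under each assumption.

**Part 1: Identification of limits.** Fix a level $r_0\ge1$. Suppose that, along a subsequence, the laws of $(S^w_{0,\cdot})_{|w|\le r_0}$ under $Q_n$ converge weakly in the uniform topology to the law of a process $X$. We claim that $X$ has the law of the Brownian lift $X^B$.

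For a polynomial $\Phi$ and $t$ in the simplex $\Delta=\{0\le t_1\le\dots\le t_k\le1\}$, write $\Phi_t(X)=\Phi(X_{t_1},\dots,X_{t_k})$. By Lemma 2, $\mathbb E_{Q_n}\int_\Delta\Phi_t^2\,dt$ equals its Brownian value for large $n$. It follows that $\mathbb E\int_\Delta\Phi_t(X)^2dt<\infty$. It also follows that, for every polynomial $\pi$, the continuous functional $\int_\Delta\pi(t)\Phi_t\,dt$ is uniformly integrable along $(Q_n)$.

Applying Lemma 2 again and passing to the limit gives
$$
\int_\Delta\pi(t)\big(\mathbb E\Phi_t(X)-\mathbb E\Phi_t(X^B)\big)\,dt=0 .
$$
By the Stone–Weierstrass theorem, $\mathbb E\Phi_t(X)=\mathbb E\Phi_t(X^B)$ for almost every $t$. The same holds for $\Phi^2$. Any $t\in\Delta$ is a limit of points where both equalities hold. Path continuity and the resulting $L^2$ bound extend the first equality to every $t$.

Thus $X$ and $X^B$ have the same joint moments. Gaussian laws are determined by their moments, so the first level of $X$ is $(t,W_t)$ for a Brownian motion $W$.

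Fix $w$ and $t$. Let $Z_j$ be the iterated integral with word $w$ of the linear interpolation of $(u,W_u)$ on $2^j$ equal subintervals of $[0,t]$. It is a polynomial in finitely many values of $X$. Hence $\mathbb E|X^w_t-Z_j|^2$ equals the corresponding Brownian quantity, which tends to zero by (R4). So $X$ is the Stratonovich lift of $W$, as claimed.

**Part 2: Tightness under A1.** Omit the index $n$, and fix a coordinate $f=\omega^i$. Write $\operatorname{osc}(u)=\sup_{|t-s|\le u}|f(t)-f(s)|$.

We first treat short times. Fix $\lambda>0$, and put
$$
q=\lfloor(\lambda m)^{2/3}/8\rfloor,\qquad h=(4q/m)^2 .
$$
For large $m$ we have $1/m\le h\le1$, and Lemma 3 applies with $w=i$.

Suppose $|f(t)-f(s)|\ge2\lambda$ with $0<t-s\le1/m$. Then $t-s\ge2\lambda/L$. Moving each endpoint inwards by at most $\lambda/(2L)$ leaves an increment of size at least $\lambda$. The integral in (2) is therefore at least $\lambda^{2q}(\lambda/2L)^2$. Since $\mathbb E|B^i_1|^{2q}\le q^q$, we obtain
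$$
Q\big(\operatorname{osc}(1/m)\ge2\lambda\big)\le\frac{4L^2}{\lambda^2}\Big(\frac{192\,q^3}{\lambda^2m^2}\Big)^q\le\frac{4L^2}{\lambda^2}\,2^{-q}. \tag{8}
$$
This tends to zero under A1.

For longer times, let $j_1=\lceil\log_2m\rceil$. For $1\le j\le j_1$, define $M_j\ge0$ by
$$
M_j^6=2\cdot4^{j+1}\iint_{0<t-s\le2^{1-j}}|f(t)-f(s)|^6\,ds\,dt .
$$
For large $m$, Lemma 3 with $q=3$ applies to all these $j$ and gives $\mathbb E_QM_j\le C2^{-j/6}$.

By Jensen's inequality, $M_j$ bounds the difference between the averages of $f$ over adjacent dyadic intervals of length $2^{-j}$. It also bounds the difference between the averages over such an interval and over either of its halves. Following the nested dyadic intervals that contain $s$ and $t$, we get, for $1\le j_0\le j_1$,
$$
\operatorname{osc}(2^{-j_0})\le2\operatorname{osc}(1/m)+3\sum_{j=j_0}^{j_1}M_j .
$$
The sum has mean at most $C2^{-j_0/6}$. Together with (8), this gives
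$$
\lim_{j_0\to\infty}\limsup_{n\to\infty}Q_n\big(\operatorname{osc}(2^{-j_0})\ge5\lambda\big)=0\qquad\text{for every }\lambda>0 .
$$
Hence $(Q_n)$ is tight. Part 1 with $r_0=1$ identifies the limit. For $d=1$, the Doss–Sussmann theorem then gives consistency. This proves (a).

**Part 3: Tightness of the lifts under A2.** Put $\beta=1/(2\kappa)\le1/2$. Choose $p\in(2\kappa,r)$ and $\gamma\in(1/p,\beta)$. Choose a multiple $P\ge2p$ of $2\cdot\lfloor p\rfloor!$ so large that $\alpha=\gamma-2/P>1/p$. In this part constants do not depend on $n$, and $n$ is large.

Define
$$
A(h)=\mathbb E_Q\iint_{0<t-s\le h}\rho(s,t)^P\,ds\,dt .
$$
We show that $A(h)\le Ch^{\beta P}$ for all $h\in(0,1]$.

- Apply Lemma 3 to each word with $1\le|w|\le\lfloor p\rfloor$, taking $q=P/(2|w|)$. Then $q\deg w\ge P/2$. By (R1), $A(h)\le Ch^{P/2}$ for $C_1m^{-2}\le h\le1$, where $C_1\ge1$ is a constant.
- For $m^{-2\kappa}\le h<C_1m^{-2}$, monotonicity gives $A(h)\le Cm^{-P}\le Ch^{\beta P}$.
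- For $h<m^{-2\kappa}$, the length bound in (R1) gives $\rho(s,t)\le Cm^\kappa h\le Ch^{1/2}$ whenever $t-s\le h$.

Summing over dyadic ranges of $t-s$ and using (R2), we find
$$
\mathbb E_QH_\alpha^P\le C\sum_{j\ge0}2^{(j+1)\gamma P}A(2^{-j})\le C .
$$
The lifts are therefore tight. By Part 1 they converge in law to the Brownian lift.

The compact sets $\{H_\alpha\le K\}$ carry all but $O(K^{-P})$ of the mass, uniformly in $n$. By (R3) the solution map is continuous on each of them. Hence $y(\omega)$ converges in law to $Y$.

Since $P\ge2p$, (R3) also bounds $\mathbb E_{Q_n}\|y\|_\infty^2$ uniformly. The convergence therefore holds in the 1-Wasserstein distance, which is statement (b). ∎

#### 6.2.3 Proposition 5

We introduce a number $\Gamma$ that controls the effect of inserting factors into $e^G$. We then bound $\Gamma$ by $\mathbb E_U|F|$. Constants $C$ depend only on $d$. Put
$$
\delta=1/N,\qquad\sigma=\Lambda\sqrt\delta,\qquad\vartheta=m^8/N .
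$$
By taking $C_d$ large, we may assume that $\vartheta$ is as small as needed.

**Part 1: An insertion bound.** Let $\partial$ be the derivation with $\partial e_0=1$ and $\partial e_i=0$ for $i\ge1$. Say that a series $x$ has *duration* $t$ if $\partial x=tx$. Durations add under multiplication, and each $e_i$ with $i\ge1$ has duration zero. If $\xi$ has no constant term and $\partial\xi$ is the scalar $t$, then $e^\xi$ has duration $t$. In particular, $e^G$ and the signature of every walk have duration one.

Define
$$
\Pi x=\sum_{j\ge0}\frac{(\partial^jx)(-G)^j}{j!}.
$$
This linear map preserves degree. If $x$ has duration $t$, then $\Pi x=xe^{-tG}$. The functional $x\mapsto\ell((\Pi x)e^G)$ therefore has degree $m$, and it agrees with $\ell$ on series of duration one. Replacing $\ell$ by it changes neither $F$ nor $\ell(e^G)$. We may thus assume that
$$
\ell(x)=\ell(xe^{(1-t)G})\qquad\text{whenever $x$ has duration $t$.} \tag{9}
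$$

For $I=(i_1,\dots,i_k)\in\{1,\dots,d\}^k$ with $k\ge0$, put
$$
P_I(s_0,\dots,s_k)=\ell\big(e^{s_0G}e_{i_1}e^{s_1G}\cdots e_{i_k}e^{s_kG}\big).
$$
This is a polynomial of total degree at most $m/2$. It vanishes if $k>m$, and by (9) it does not depend on $s_k$. Let $\Sigma_k=\{s\in[0,\infty)^{k+1}:\sum_js_j\le1\}$, and set
$$
\Gamma=\max_I\ \Lambda^{-|I|}\max_{\Sigma_{|I|}}|P_I| .
$$

Let $p$ be any polynomial of degree at most $m/2$, and let $s,s'\in\Sigma_k$. Applying (P1) on the segment from $s$ to $s'$ gives
$$
|(s'-s)\cdot\nabla p(s)|\le\tfrac12m^2\max_{\Sigma_k}|p| . \tag{10}
$$
Take $s'$ to be a coordinate vector, then take $s'=0$, and subtract. This shows that each partial derivative of $p$ is bounded on $\Sigma_k$ by $m^2\max|p|\le\Lambda^2\max|p|$. The bound can be iterated.

Differentiating $P_I$ in $s_j$ inserts a factor $G$ at the corresponding place. Consequently, for monomials $x_1,\dots,x_l$ in $G,e_1,\dots,e_d$ and for $s\in\Sigma_l$,
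$$
\big|\ell(e^{s_0G}x_1e^{s_1G}\cdots x_le^{s_lG})\big|\le\Gamma\prod_{j=1}^l\|x_j\|_\Lambda . \tag{11}
$$
By multilinearity, (11) holds for all series of finite norm.

**Part 2: Fourier–Walsh coefficients.** A step with signs $\varepsilon$ has signature
$$
g_\varepsilon=\exp\Big(\delta e_0+\sqrt\delta\sum_{i=1}^d\varepsilon^ie_i\Big)=u_\varepsilon e^{\delta G},
$$
where the last equality defines $u_\varepsilon$. The components of $u_\varepsilon$ of degrees $0$, $1$ and $2$ are
$$
1,\qquad\sqrt\delta\sum_i\varepsilon^ie_i,\qquad\delta\Big(e_0+\tfrac12\big(\textstyle\sum_i\varepsilon^ie_i\big)^2-G\Big).
$$
The last of these has mean zero. Under $\varepsilon\mapsto-\varepsilon$, the component of degree $a$ is multiplied by $(-1)^a$. Since $\sigma\le1$, the components of degree at least $a$ have total norm at most $e^{2+3d/2}\sigma^a$. Therefore
$$
\|\mathbb Eu_\varepsilon-1\|_\Lambda\le C\sigma^4,\qquad\|\mathbb E[\varepsilon^iu_\varepsilon]-\sqrt\delta\,e_i\|_\Lambda\le C\sigma^3 . \tag{12}
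$$

Fix $I$ of length $k\le m$ and positions $1\le n_1<\dots<n_k\le N$. By independence of the steps,
$$
\widehat F(n_1,\dots,n_k):=\mathbb E_U\big[F\,\varepsilon^{i_1}_{n_1}\cdots\varepsilon^{i_k}_{n_k}\big]=\ell\big(v_1e^{\delta G}\cdots v_Ne^{\delta G}\big).
$$
Here $v_{n_j}=\mathbb E[\varepsilon^{i_j}u_\varepsilon]$, and every other factor $v$ equals $\mathbb Eu_\varepsilon$.

Split each factor into its leading term and its remainder, as in (12). The product of the leading terms contributes $\delta^{k/2}P_I(s)$, where
$$
s_0=(n_1-1)\delta,\qquad s_j=(n_{j+1}-n_j)\delta\quad(1\le j<k).
$$
Bound all other terms by (11). Since $N\sigma^4=16\vartheta$ and $k\sigma^2\le4\vartheta$, for small $\vartheta$ we get
$$
\big|\widehat F-\delta^{k/2}P_I(s)\big|\le\Gamma\sigma^k\big[(1+C\sigma^4)^N(1+C\sigma^2)^k-1\big]\le\tfrac14\Gamma\sigma^k . \tag{13}
$$

**Part 3: Bounding $\Gamma$.** Choose $I$ attaining the maximum in the definition of $\Gamma$, with $k=|I|\le m$. If $k=0$, then (13) gives $\frac34\Gamma\le|\mathbb E_UF|$.

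Suppose $k\ge1$. Regard $P_I$ as a function of $(s_0,\dots,s_{k-1})\in\Sigma_{k-1}$, and choose $s^*$ with $|P_I(s^*)|=\Gamma\Lambda^k$. By (P1) on segments issuing from $s^*$, we have $|P_I|\ge\frac12\Gamma\Lambda^k$ on the set $(1-m^{-2})s^*+m^{-2}\Sigma_{k-1}$.

This set contains the open cube $(1-m^{-2})s^*+(0,1/(km^2))^k$. As $N\ge2m^3$, the cube contains at least $(N/(2m^3))^k$ points of $\delta\mathbb Z^k$. Each such point has positive coordinates with sum less than one. These points therefore correspond to distinct admissible tuples $n_1<\dots<n_k$.

At each of them, (13) gives $|\widehat F|\ge\frac14\Gamma\sigma^k$. Parseval's identity yields
$$
\|F^{=k}\|_2^2\ge\Big(\frac{N\sigma^2}{2m^3}\Big)^k\frac{\Gamma^2}{16}=(2m)^k\,\frac{\Gamma^2}{16}.
$$
Comparing with (7), we conclude in all cases that
$$
\Gamma\le4e^2\,\mathbb E_U|F| . \tag{14}
$$

Finally, put $v=xe^{-j\delta G}$. Then
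$$
\mathbb E_\nu S=v\,e^{j\delta G}\big((\mathbb Eu_\varepsilon)e^{\delta G}\big)^{N-j}.
$$
Expand $v$ and each $\mathbb Eu_\varepsilon$ about $1$. The leading term is $e^G$, so (11) and (12) give
$$
|\mathbb E_\nu F-\ell(e^G)|\le\Gamma\big[(1+\|v-1\|_\Lambda)(1+C\sigma^4)^N-1\big]\le C\Gamma\,(\vartheta+\|v-1\|_\Lambda).
$$
With (14), this is (3). ∎

#### 6.2.4 Lemma 6

By (4), the map
$$
F\longmapsto\ell(e^G)-(1-\zeta)\mathbb E_\nu F-\zeta\,\mathbb E_UF
$$
is well defined on the space of functions $F=\ell(S)$, and its norm on this subspace of $L^1(U)$ is at most $\zeta$. By the Hahn–Banach theorem it equals $\zeta\,\mathbb E_U[fF]$ for some $f$ with $|f|\le1$.

The nonnegative measure $(1-\zeta)\nu+\zeta(1+f)U$ then integrates each $F$ to $\ell(e^G)$. Taking $F=1$ shows that it has mass one. It belongs to $\mathcal C(m,N)$ and gives $\mathcal B$ mass at least $(1-\zeta)\nu(\mathcal B)$.

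The set $\mathcal C(m,N)$ is a polytope defined by nonnegativity and $D$ independent equations. Let $Q$ be a vertex that maximizes the mass of $\mathcal B$. It has at most $D$ atoms, which proves the first assertion.

For the second assertion, (4) and Hahn–Banach give $f'$ with $|f'|\le1$ and $\mathbb E_U[f'F]=\ell(e^G)-\mathbb E_UF$. By Carathéodory's theorem, the probability measure $(1-f')U$ can be replaced by a measure $Q'$ with at most $D$ atoms and the same means $2\mathbb E_UF-\ell(e^G)$. Then $(Q+Q')/2$ has at most $2D$ atoms and integrates each $F$ to $\mathbb E_UF$.

Each $F$ has degree at most $m$ in the signs, so $\mathbb E_UF$ is also its mean over any orthogonal array of strength $m$. Thus $(Q+Q')/2$ is a recombination of any such array that contains its atoms, and $Q$ is a reweighting of it. One may take the full array $\{\pm1\}^{Nd}$. Alternatively, stack at most $2D$ copies of any given array, flipping the columns of each copy so that it contains one of the required rows. ∎

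#### 6.2.5 Theorem 7

In both cases $m^8/N\to0$. Proposition 5 with $j=0$ therefore bounds the second term in (4) by $o(1)\,\mathbb E_U|F|$. Let $\nu$ be $U$ conditioned on the initial portion from Section 4.

**Part 1: The spike.** Let $d=1$, and take $h$ and $J$ from Section 4.1. By Lemma 6 it suffices to prove, uniformly in $\ell$, that
$$
|\mathbb E_\nu F-\mathbb E_UF|\le o(1)\,\mathbb E_U|F| . \tag{15}
$$
We express both means as values of one polynomial.

Let $g_\pm$ be the signatures of the two possible steps, and put $M=(g_++g_-)/2$. Let $b(A,A')$ be the mean signature of a uniformly random arrangement of $A$ upward and $A'$ downward steps. Write each step as $1+(g_\pm-1)$ and expand the product.

With $(A)_i$ denoting the falling factorial, there are $(A+A')_k/k!$ sets of $k$ positions. A given pattern with $i$ plus signs occupies such a set with probability $(A)_i(A')_{k-i}/(A+A')_k$. Hence
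$$
b(A,A')=\sum_{k\ge0}\frac1{k!}\sum_{\pi\in\{\pm\}^k}(A)_{i(\pi)}(A')_{k-i(\pi)}\,(g_{\pi_1}-1)\cdots(g_{\pi_k}-1),
$$
where $i(\pi)$ counts the plus signs of $\pi$.

This formula defines $b$ for real arguments. Its component of degree $a$ is a polynomial of degree at most $a$ in $(A,A')$. The same is true of $M^z=\sum_k\binom zk(M-1)^k$ as a function of $z$. The binomial series gives $b(A,0)=g_+^A$ and $b(0,A)=g_-^A$ for every integer $A$, including negative ones.

It follows that
$$
\Psi(n_1,j_1,n_2,j_2)=\ell\big(b(n_1+j_1,n_1-j_1)\,b(n_2-j_2,n_2+j_2)\,M^{N-2n_1-2n_2}\big)
$$
is a polynomial of degree at most $m$. It satisfies
$$
\begin{aligned}
\Psi(J,J,J,J)&=\ell(g_+^{2J}g_-^{2J}M^{N-4J})=\mathbb E_\nu F,\\
\Psi(J,J,-J,J)&=\ell(g_+^{2J}g_+^{-2J}M^N)=\mathbb E_UF.
\end{aligned} \tag{16}
$$

Put $\tau=(h^2/m)^{2/3}$. For large $n$ we have $\tau\le1/8$ and $8m^2\le J\le\tau N/2$. Consider the box
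$$
n_1,n_2\in[\tau N,N/4],\qquad j_1,j_2\in[0,J].
$$
At an integer point of this box, $\Psi$ is a conditional mean of $F$ under $U$. The conditioning event is that the first $2n_1$ signs sum to $2j_1$ and the next $2n_2$ signs sum to $-2j_2$.

Since $j_1\le n_1/2$, the first of these two independent events has probability
$$
4^{-n_1}\binom{2n_1}{n_1+j_1}\ge\frac1{2\sqrt{n_1}}\Big(1-\frac{j_1}{n_1}\Big)^{j_1}\ge N^{-1/2}e^{-2h^2/\tau}.
$$
The second obeys the same bound. For fixed $(n_1,n_2)$, different pairs $(j_1,j_2)$ give disjoint events. Thus
$$
\sum_{j_1,j_2=0}^J|\Psi|\le Ne^{4h^2/\tau}\,\mathbb E_U|F| .
$$
We have $(J+1)^2\ge h^2N$. Applying (P3) in each of the four variables gives, on the whole real box,
$$
|\Psi|\le(32m^2)^4h^{-2}e^{4h^2/\tau}\,\mathbb E_U|F| .
$$

By (P2) with $u=32\tau$, extending the range of $n_1$ to $[-\tau N,N/4]$ multiplies this bound by at most $e^{8m\sqrt\tau}$. The same holds for $n_2$. Both points in (16) lie in the enlarged box, and they differ by $2J$ in the variable $n_2$ only. By (P1),
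$$
|\mathbb E_\nu F-\mathbb E_UF|\le\frac{16m^2J}N\,(32m^2)^4h^{-2}\exp\Big(\frac{4h^2}\tau+16m\sqrt\tau\Big)\,\mathbb E_U|F| .
$$
The exponent equals $20(hm)^{2/3}=\frac c4m^{2/3}\le\frac14\log N$. The prefactor of $\mathbb E_U|F|$ is therefore at most $Ch^{-1}m^{10}N^{-1/4}$, which tends to zero. This proves (15).

Apply Lemma 6 with $\mathcal B=\{\omega(2J/N)\ge h\}$, for which $\nu(\mathcal B)=1$. This proves (a).

**Part 2: The loop has nearly trivial signature.** Let $d\ge2$, with the parameters (5). The word $\mathsf w_k$ has $l=3\cdot2^k-2\le3m$ letters. The $R$ copies take time
$$
\eta=RlJ/N\le6mN^{-1/4}.
$$
Since $N$ grows faster than every power of $m$, we have $\eta\Lambda^2\to0$. In particular, the copies fit inside $[0,1]$.

The signature of one copy is
$$
z=\prod_{j=1}^l\exp\big(\xi_j+hN^{-1/2}e_0\big),
$$
where each $\xi_j$ has degree one and norm $dh\Lambda$. As $h\le m^{-8}$, for large $m$ we have
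$$
\sum_j\|\xi_j\|_\Lambda\le6dm^3h\le\sqrt h .
$$

Let $z_0=\prod_j\exp(\xi_j)$. This is a $k$-fold iterated group commutator. The identity $gg'g^{-1}g'^{-1}-1=(gg'-g'g)g^{-1}g'^{-1}$ shows by induction that $z_0-1$ has no terms of degree below $k+1$. Expanding the exponentials gives
$$
\|z_0-1\|_\Lambda\le\sum_{j>k}\frac{h^{j/2}}{j!}\le h^{(k+1)/2},
$$
$$
\|z-z_0\|_\Lambda\le e^{\sqrt h}\Big(e^{lhN^{-1/2}\|e_0\|_\Lambda}-1\Big)\le Cm^5hN^{-1/2}.
$$
Now $R\le2N^{1/4}/h$, $h\le N^{-1/k}$ and $k\to\infty$. Hence
$$
R\|z-1\|_\Lambda\le C\big(N^{-1/4+1/(2k)}+m^5N^{-1/4}\big)\longrightarrow0 .
$$
It follows that
$$
\|z^Re^{-\eta G}-1\|_\Lambda\le\exp\big(R\|z-1\|_\Lambda+\eta\Lambda^2\big)-1\longrightarrow0 .
$$
By Proposition 5, condition (4) holds with $\zeta\to0$.

**Part 3: The loop moves the solution.** The summands of $\varphi$ have disjoint supports. For each fixed $r$, the $r$-th derivative of the $n$-th summand is bounded by
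$$
C_rN_n^{-1/4}h_n^{-r}\le C_r2^rN_n^{-1/4+r/k_n}\longrightarrow0 .
$$
The series therefore converges in every $C_b^r$. So (6) is an equation of the form (1) with $C_b^\infty$ vector fields.

The segment $\mathsf a$ increases $y^1$ by $h$ and leaves $y^2$ and $y^3$ fixed. The segment $\mathsf b$ leaves $y^1$ fixed and increases $y^3$ by $h\varphi(y^1)$. Each $\mathsf w_j$ returns $y^1$ to its starting value.

Let $E_j(u)$ be the change in $y^3$ along $\mathsf w_j$ when $y^1$ starts at $u$. Then
$$
E_0(u)=h\varphi(u),\qquad E_{j+1}(u)=E_j(u+h)-E_j(u).
$$
By the choice of the subsequence, $\varphi$ vanishes at $0,2h,3h,\dots,kh$, while $\varphi(h)=N^{-1/4}$. Therefore
$$
E_k(0)=h\sum_{j=0}^k(-1)^{k-j}\binom kj\varphi(jh)=(-1)^{k-1}khN^{-1/4}.
$$
After $R$ copies we have $|y^3_\eta|\ge k$.

Under $\nu$ the remaining steps are independent and uniform. In each step exactly one of $y^1$ and $y^2$ moves. So $y^3$ changes by $\varphi(y^1)(\varepsilon^1-\varepsilon^2)/(2\sqrt N)$, with $y^1$ evaluated at the start of the step. These changes are martingale differences, and $|\varphi|\le1$. Hence $\mathbb E_\nu|y^3_1-y^3_\eta|^2\le1$, and
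$$
\nu\big(|y^3_1|\ge k/2\big)\ge1-4/k^2 .
$$
Apply Lemma 6 with $\mathcal B=\{|y^3_1|\ge k/2\}$. It gives $Q_n(|y^3_1|\ge k_n/2)\to1$. Since $k_n\to\infty$, this proves (b). ∎
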